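# Approximating convex semivectorial bilevel problems by polynomially many scalar ones, with sharp exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilevel program with $l$ convex lower-level objectives is usually made scalar by turning the scalarization weights into variables of the leader. We determine how many *fixed* weights are needed instead. If the objectives are Lipschitz, the lower-level feasible sets are bounded, and weak efficiency may be violated by $\varepsilon$ times Lipschitz constant times diameter, then $l^{\lceil1/\varepsilon^2\rceil}$ explicit weights suffice in all dimensions. This gives a polynomial approximation scheme for minimizing a convex function over the weakly efficient set, with any number of objectives. Under strong convexity the points obtained are exactly efficient. If the problem is moreover smooth and the lower level unconstrained, the exponent drops to $O(1/\varepsilon)$. Under the gap exponential time hypothesis, no algorithm improves the order of these exponents, even for linear or quadratic data. In an infinite-dimensional reflexive Banach space, we prove unconditionally that polynomially many scalar problems suffice for every accuracy exactly when the dual has nontrivial type, and that the type determines the power of $1/\varepsilon$. For smooth, strongly convex, unconstrained lower levels we also obtain approximate optimality conditions of polynomial size which control all weights at once.

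**Keywords:** Semivectorial bilevel optimization, optimization over the efficient set, scalarization, optimal value function, approximation scheme, lower complexity bounds

**Mathematics Subject Classification 2020:** 90C26, 90C29, 90C60, 68Q17, 46B07

## 1 Introduction

We study the optimistic semivectorial bilevel program

$$\begin{cases}\underset{x,z}{\text{Minimize}}\ F(x,z)\\ \text{subject to}:\ x\in X,\ z\in\Psi_{\rm wef}(x),\end{cases}\tag{1.1}$$

where $X\subset\mathbb R^n$ is nonempty and $\Psi_{\rm wef}(x)\subset\mathbb R^m$ is the set of weakly efficient solutions of

$$\begin{cases}\mathbb R^l_+-\underset{z}{\text{Minimize}}\ f(x,z)=(f_1(x,z),\dots,f_l(x,z))\\ \text{subject to}:\ z\in K(x).\end{cases}\tag{1.2}$$

The infimum in (1.1) is denoted by $\operatorname{val}$. The case $n=0$ is the classical problem of optimization over the weakly efficient set [27, 32].

The name of problem (1.1) is due to Bonnel and Morgan [7], and Bonnel [6] gave optimality conditions for it in Banach spaces. For a convex lower level, Dempe, Gadhi and Zemkoho [12] replaced $f$ by $\langle y,f\rangle$, let the leader choose the weight $y$, and applied the optimal value reformulation. They noticed that, under inner semicontinuity, the constraints on $y$ disappear from their optimality conditions. What remains are the conditions of a scalar bilevel program with a fixed weight. The reformulation, however, adds $l-1$ degrees of freedom to a nonconvex problem, and it can create artificial local minimizers [4, 13].

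Already for $n=0$ and linear data the problem is NP-hard [18]. Global approaches include the methods surveyed in [32], adaptive discretization of the scalarization parameters [17] and moment relaxations [21]. The iteration bounds in [9, 29] concern stationary points. General constructions of approximate Pareto sets [10, 26] have size bounds exponential in $l$. We know of no earlier global guarantee for the general convex problem whose cost is polynomial in both $l$ and $m$.

Our aim is to find out how many fixed weights can replace the variable weight. The answer is polynomial in $l$ and independent of $n$ and $m$. It is summarized below, with the constants of Section 2.1 held fixed.

| Lower level | Guarantee | Number of weights | Exponent sharp for |
|---|---|---|---|
| convex, bounded feasible set | $\varepsilon$-weakly efficient, $F\le\operatorname{val}$ | $l^{O(1/\varepsilon^2)}$ | linear data |
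| strongly convex | efficient, $F\le\operatorname{val}+\varepsilon$ | $l^{O(1/\varepsilon^2)}$ | squared distances on a polytope |
| strongly convex, smooth, unconstrained | efficient, $F\le\operatorname{val}+\varepsilon$ | $l^{O(1/\varepsilon)}$ | quadratics |

The last column refers to the running time of arbitrary algorithms, with $n=0$ and linear $F$, under the gap exponential time hypothesis (Theorem 5.2). For convex $F$, the reduction gives global approximation schemes when $n=0$, when $n$ is fixed and the data are Lipschitz, and for linear-quadratic problems with any $n$. In Banach spaces, Theorem 6.1 identifies the exponent without any complexity hypothesis. The weights are thus much cheaper than ordinary leader variables, which rule out a polynomial scheme unless P = NP (Remark 5.3).

The upper bounds rest on known ideas. Random sparsification of convex combinations is due to Maurey [28]. Enumeration of sparse vectors has been used for games [3] and for polynomials on the simplex [11]. The estimates in Theorem 3.1(i) and (ii) are versions of bounds for sample average approximations [20, 30], which we read as statements about the set of all weights. The bound on the number of active objectives in [16], by contrast, depends on $m$. What is new here is the resulting schemes and optimality conditions for (1.1), the matching lower bounds, and the classification of Banach spaces.

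Section 2 collects the assumptions and tools. The reduction to fixed weights is proved in Section 3. Section 4 derives the approximation schemes, including one for quasiconvex objectives, and the optimality conditions. The last two sections contain the lower bounds.

## 2 Preliminaries

### 2.1 Multiobjective optimization

Norms are Euclidean until Section 6. A point $z\in K(x)$ is weakly efficient if no $z'\in K(x)$ satisfies $f_k(x,z')<f_k(x,z)$ for all $k$. Equivalently, the nonnegative gap function [31]

$$\Gamma(x,z):=\sup_{z'\in K(x)}\ \min_k\,[f_k(x,z)-f_k(x,z')]\tag{2.1}$$

vanishes. Let $Y:=\{y\in\mathbb R^l_+\mid\sum_ky_k=1\}$. For $y\in Y$ and $\eta\ge0$ put

$$\varphi(x,y):=\min_{z\in K(x)}\langle y,f(x,z)\rangle,\qquad\Psi^\eta(x,y):=\{z\in K(x)\mid\langle y,f(x,z)\rangle\le\varphi(x,y)+\eta\}.$$

Except in Theorem 4.2, each $K(x)$ is nonempty, closed and convex, and each $f_k(x,\cdot)$ is convex on the whole space. We use the following assumptions, with constants independent of $x\in X$ and $k$.

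**(C)** $K(x)$ has diameter at most $D$, and the subgradients of $f_k(x,\cdot)$ at points of $K(x)$ have norm at most $L$.

**(SC)** $f_k(x,\cdot)$ is $\mu$-strongly convex, and its subgradients at points of $\Psi_{\rm wef}(x)$ have norm at most $L$.

**(S)** Assumption (SC) holds with $K(x)=\mathbb R^m$. The Hessian of $f_k(x,\cdot)$ exists, has norm at most $L_1$ and is $L_2$-Lipschitz. The gradient of $F(x,\cdot)$ exists, is $B_1$-Lipschitz and has norm at most $B$ on $\Psi_{\rm wef}(x)$.

Convexity gives $\Psi_{\rm wef}(x)=\bigcup_{y\in Y}\Psi^0(x,y)$, see [15]. Under (C), the minimax theorem yields

$$\Gamma(x,z)=\min_{y\in Y}\,[\langle y,f(x,z)\rangle-\varphi(x,y)].\tag{2.2}$$

Under (SC), the set $\Psi^0(x,y)$ consists of one efficient point $z(x,y)$.

**Definition 2.1** (approximate solution)**.** Let $L,D>0$ be as in (C), and let $B$ be a Lipschitz constant of $F$. A pair with $x\in X$ and $z\in K(x)$ is an *$\varepsilon$-solution* of (1.1) if

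$$\Gamma(x,z)\le\varepsilon LD\quad\text{and}\quad F(x,z)\le\operatorname{val}+\varepsilon BD .$$

We always take $\varepsilon\in(0,1]$, and we omit $x$ when $n=0$.

### 2.2 Tools from probability, Banach space theory and complexity

For an integer $N\ge1$, let

$$Y_N:=\{y\in Y\mid Ny\in\mathbb Z^l\},\qquad|Y_N|\le l^N.$$

Given $y\in Y$, draw $N$ independent indices with distribution $y$, and let $\hat y\in Y_N$ be their empirical distribution. For vectors $a_1,\dots,a_l$ of norm at most $A$, independence gives

$$\mathbb E\hat y=y,\qquad\mathbb E\Big\|\sum_k(\hat y_k-y_k)a_k\Big\|^2\le\frac{A^2}N.\tag{2.3}$$

A Banach space $V$ has *type* $q\in[1,2]$ with constant $T$ if $\mathbb E\|\sum_ir_ia_i\|^q\le T^q\sum_i\|a_i\|^q$ for all finite families in $V$ and independent uniform signs $r_i$. In such a space, Maurey's lemma [28] replaces (2.3) by

$$\mathbb E\Big\|\sum_k(\hat y_k-y_k)a_k\Big\|\le2TAN^{1/q-1}.\tag{2.4}$$

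We also need the Maurey–Pisier theorem [23]. If $V$ is infinite-dimensional and $q$ is the supremum of its types, then for every $d$ there is a linear map $J:\ell_q^d\to V$ with $\|a\|\le\|Ja\|\le2\|a\|$.

The *gap exponential time hypothesis* (Gap-ETH) [14, 22] is used in the following form. There are $\lambda_0,\gamma_0>0$ and an integer $\Delta$ such that no algorithm solves the following task in time $O(2^{\lambda_0\nu})$. Given a 3-CNF formula with $\nu$ variables, each occurring between $1$ and $\Delta$ times, distinguish the satisfiable case from the case where every assignment violates at least a fraction $\gamma_0$ of the clauses. This form follows from the one with $O(\nu)$ clauses by the linear-size reduction in [25]. For suitable $\gamma_0$ and $\Delta$, the task is NP-hard [2, 25].

## 3 Reformulation with fixed weights

Let $\Gamma_N$ be defined as in (2.2), with $Y_N$ in place of $Y$.

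**Theorem 3.1** (error caused by fixing the weights)**.** *Let $x\in X$ and $N\ge1$.*

(i) *Under* (C)*, $\Gamma(x,z)\le\Gamma_N(x,z)\le\Gamma(x,z)+LD/\sqrt N$ for all $z\in K(x)$.*

(ii) *Under* (SC)*, $\mathbb E\|z(x,\hat y)-z(x,y)\|^2\le L^2/(\mu^2N)$ for all $y\in Y$.*

(iii) *Under* (S)*, $|\mathbb EF(x,z(x,\hat y))-F(x,z(x,y))|\le C_0/N$ for all $y\in Y$, where*

$$C_0:=\frac{BL_1L}{\mu^2}+\Big(\frac{BL_2}\mu+B_1\Big)\frac{L^2}{2\mu^2}.$$

*Proof.* We omit $x$. Fix $y\in Y$ and $z^*\in\Psi^0(y)$. By the sum rule there are $g_k\in\partial f_k(z^*)$ such that $g:=\sum_ky_kg_k$ satisfies

$$\langle g,z-z^*\rangle\ge0\quad\text{for all }z\in K.\tag{3.1}$$

Put $\hat g:=\sum_k\hat y_kg_k$ and $\hat f:=\langle\hat y,f\rangle$. Then $\hat g\in\partial\hat f(z^*)$, and (2.3) gives $\mathbb E\|\hat g-g\|^2\le L^2/N$.

(i) By (3.1), every $z'\in K$ satisfies

$$\hat f(z')\ge\hat f(z^*)+\langle\hat g-g,z'-z^*\rangle\ge\hat f(z^*)-D\|\hat g-g\|.$$

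Hence $\mathbb E\varphi(\hat y)\ge\varphi(y)-LD/\sqrt N$. For every $z\in K$ it follows that

$$\Gamma_N(z)\le\mathbb E[\hat f(z)-\varphi(\hat y)]\le\langle y,f(z)\rangle-\varphi(y)+LD/\sqrt N.$$

Minimizing over $y$ proves the second inequality. The first holds because $Y_N\subset Y$.

(ii) Let $e:=z(\hat y)-z^*$. Strong convexity and the optimality of $z(\hat y)$ give

$$\hat f(z(\hat y))\ge\hat f(z^*)+\langle\hat g,e\rangle+\tfrac\mu2\|e\|^2,\qquad\hat f(z^*)\ge\hat f(z(\hat y))+\tfrac\mu2\|e\|^2.$$

Adding these and using (3.1), we get $\mu\|e\|^2\le\langle g-\hat g,e\rangle$. Thus $\|e\|\le\|\hat g-g\|/\mu$.

(iii) Now $g=0$. Put

$$H_k:=\nabla^2f_k(z^*),\quad H:=\sum_ky_kH_k,\quad\hat H:=\sum_k\hat y_kH_k,\quad\xi:=H^{-1}\nabla F(z^*).$$

The vector $\xi$ is not random, and $\|\xi\|\le B/\mu$. Expanding $\nabla\hat f(z(\hat y))=0$ gives $\hat g+\hat He+r=0$ with $\|r\|\le L_2\|e\|^2/2$. Therefore

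$$\langle\nabla F(z^*),e\rangle=\langle(H-\hat H)\xi,e\rangle-\langle\xi,\hat g\rangle-\langle\xi,r\rangle.$$

Apply (2.3) to the vectors $H_k\xi$. Together with (ii) and the Cauchy–Schwarz inequality, this bounds the expected modulus of the first term by $BL_1L/(\mu^2N)$. The second term has mean zero. The expected modulus of the third is at most $BL_2L^2/(2\mu^3N)$. Finally,

$$|F(z(\hat y))-F(z^*)-\langle\nabla F(z^*),e\rangle|\le B_1\|e\|^2/2,$$

and one more use of (ii) completes the proof. □

For a fixed $y$, consider the scalar bilevel program in optimal value form

$$\begin{cases}\underset{x,z}{\text{Minimize}}\ F(x,z)\\ \text{subject to}:\ x\in X,\ z\in K(x),\ \langle y,f(x,z)\rangle\le\varphi(x,y)+\eta.\end{cases}\tag{3.2}$$

Let $\operatorname{val}_N^\eta$ be the smallest of its infima over $y\in Y_N$.

**Corollary 3.2** (link between problems (1.1) and (3.2))**.**

(i) *Under* (C)*, let $N=\lceil\varepsilon^{-2}\rceil$ and $\eta=\varepsilon LD$. Then $\operatorname{val}_N^\eta\le\operatorname{val}$, and every feasible point of* (3.2) *satisfies $\Gamma(x,z)\le\varepsilon LD$.*

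(ii) *Under* (SC)*, every feasible point of* (3.2) *with $\eta=0$ is feasible for* (1.1)*. If each $F(x,\cdot)$ is $B$-Lipschitz, then $\operatorname{val}\le\operatorname{val}_N^0\le\operatorname{val}+BL/(\mu\sqrt N)$.*

(iii) *Under* (S)*, $\operatorname{val}\le\operatorname{val}_N^0\le\operatorname{val}+C_0/N$.*

*Proof.* The assertions about feasible points follow from Section 2.1. Let $(x,z)$ be feasible for (1.1). The three parts of Theorem 3.1 provide $y\in Y_N$ with, respectively,

$$z\in\Psi^\eta(x,y),\qquad\|z(x,y)-z\|\le\frac L{\mu\sqrt N},\qquad F(x,z(x,y))\le F(x,z)+\frac{C_0}N.$$

Now take the infimum over $(x,z)$. □

The corollary needs no constraint qualification, no convexity of $F$ and no regularity in $x$.

## 4 Approximation schemes and optimality conditions

We first describe situations in which the reduction leads to convex programs.

**Theorem 4.1** (approximation scheme for Lipschitzian data)**.** *Assume* (C)*, and let each $F(x,\cdot)$ be convex. On the graph of $K$ over $X$, let the $f_k$ be $L$-Lipschitz and $F$ be $B$-Lipschitz for the norm $\|x\|+\|z\|$. Let $K$ be $L_K$-Lipschitz in the Hausdorff distance. Let $X_\rho\subset X$ be a finite $\rho$-net of $X$, where $\rho:=\varepsilon D/(4+4L_K)$. Then an $\varepsilon$-solution of* (1.1) *is obtained by solving at most $2|X_\rho|\,l^{\lceil4/\varepsilon^2\rceil}$ convex programs. For $n=0$, at most $2l^{\lceil1/\varepsilon^2\rceil}$ are needed.*

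*Proof.* Put $N=\lceil4/\varepsilon^2\rceil$ and $\eta=\varepsilon LD$. For each $(x,y)\in X_\rho\times Y_N$, compute $\varphi(x,y)$ and minimize $F(x,\cdot)$ over $\Psi^\eta(x,y)$. Return the best pair. It satisfies $\Gamma\le\eta$.

Let $(x,z)$ be feasible for (1.1), with $z\in\Psi^0(x,y)$. Choose $x'\in X_\rho$ within $\rho$ of $x$, and $z'\in K(x')$ within $L_K\rho$ of $z$. Then $f_k(x',z')\le f_k(x,z)+\eta/4$ for all $k$. Moving a minimizer from $K(x')$ to $K(x)$ in the same way shows $\varphi(x,y)\le\varphi(x',y)+\eta/4$. Thus $\Gamma(x',z')\le\eta/2$, and Theorem 3.1(i) gives $\Gamma_N(x',z')\le\eta$. The returned value is therefore at most $F(x',z')\le F(x,z)+\varepsilon BD/4$.

For $n=0$, use Corollary 3.2(i). □

Let $X$ have diameter $D_X$. It has a $\rho$-net of size at most $(1+2D_X/\rho)^n$. If $X$ is a polytope given by its vertices, then by (2.3) the averages of $\lceil D_X^2/\rho^2\rceil$ vertices form a $\rho$-net. So for fixed $\varepsilon$, $L_K$ and $D_X/D$, the number of convex programs is polynomial both for fixed $n$ and for such polytopes in any dimension.

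For quasiconvex objectives, weighted sums can miss weakly efficient points. Nevertheless a polynomial scheme still exists. The projection argument below is a form of the dimension-free Helly theorem of [1].

**Theorem 4.2** (quasiconvex objectives)**.** *Let $n=0$, let $K$ be nonempty, compact and convex with diameter at most $D$, and let $F$ be convex and continuous. Let the $f_k$ be quasiconvex and $L$-Lipschitz on $K$. Put $N=\lfloor4/\varepsilon^2\rfloor+1$. A point $z\in K$ with $\Gamma(z)\le\varepsilon LD$ and $F(z)\le\operatorname{val}$ is obtained from at most $2(7l/\varepsilon)^N$ convex feasibility or minimization problems.*

*Proof.* Put $r=\varepsilon D/2$ and $\eta=Lr$, and fix $z_0\in K$. Enumerate all nonempty index sets $I$ with $|I|\le N$, together with all levels

$$t_k\in\{f_k(z_0)+i\eta\mid i\in\mathbb Z,\ |i|\le\lceil2/\varepsilon\rceil\},\qquad k\in I.$$

There are at most $(7l/\varepsilon)^N$ pairs $(I,t)$. Keep a pair if no $z'\in K$ satisfies $f_k(z')\le t_k-2\eta$ for all $k\in I$. For each pair kept, minimize $F$ over $\{z\in K\mid f_k(z)\le t_k,\ k\in I\}$. Return the best point found. By (2.1), every point of these sets has $\Gamma\le2\eta=\varepsilon LD$.

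It remains to show that every weakly efficient $z^*$ lies in one of the sets. Put $C_k:=\{z\in K\mid f_k(z)\le f_k(z^*)-\eta\}$. We claim that some $N$ or fewer of these closed convex sets have empty intersection. We may assume that none of them is empty.

Given $z_i\in K$, weak efficiency of $z^*$ provides $k_i$ with $f_{k_i}(z_i)\ge f_{k_i}(z^*)$. Let $z_{i+1}$ be the projection of $z_i$ onto $C_{k_i}$. Then $\|z_{i+1}-z_i\|\ge r$, so

$$\|z_{i+1}-z\|^2\le\|z_i-z\|^2-r^2\quad\text{for all }z\in C_{k_i}.$$

Since $Nr^2>D^2$, the sets indexed by $I=\{k_0,\dots,k_{N-1}\}$ have no common point. Choose the levels with $f_k(z^*)\le t_k<f_k(z^*)+\eta$. This pair is kept, and its set contains $z^*$. □

For linear fractional objectives on a polytope and linear $F$, all subproblems are linear programs. The next result allows any number of leader variables.

**Corollary 4.3** (linear-quadratic problems)**.** *Let $X$ be compact and convex, let $K(x)=\mathbb R^m$, let $F$ be a convex quadratic function of $(x,z)$, and let*

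$$f_k(x,z)=\tfrac12\langle A_kz,z\rangle+\langle E_kx+c_k,z\rangle,\qquad A_k\succeq\mu I.$$

*Then* (S) *holds. With $N=\max\{1,\lceil C_0/\varepsilon\rceil\}$, at most $l^N$ convex programs yield a feasible point of* (1.1) *with $F\le\operatorname{val}+\varepsilon$. The pessimistic problem $\min_{x\in X}\max_{z\in\Psi_{\rm wef}(x)}F(x,z)$ is solved to within $\varepsilon$ by minimizing the maximum of at most $l^N$ convex quadratics.*

*Proof.* The map $z(x,y)$ is bounded on $X\times Y$, which gives (S). It is affine in $x$, so $v_y(x):=F(x,z(x,y))$ is a convex quadratic. By Theorem 3.1(iii), replacing $Y$ by $Y_N$ changes $\min_yv_y(x)$ and $\max_yv_y(x)$ by at most $C_0/N$, each in one direction only. □

We now turn to optimality conditions. Those in [12] are indexed by all weights which support the given point. The following example shows that no finite multiplier system can characterize local solutions exactly, even for very regular data.

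**Proposition 4.4** (absence of an exact finite multiplier rule)**.** *There is a problem with $n=0$, $K=\mathbb R^m$ and six strongly convex quadratic objectives for which the origin is efficient and the following holds. The set of linear functions $F$ for which the origin is a local solution cannot be described by finitely many linear equations, linear inequalities and linear matrix inequalities in $\nabla F$ and auxiliary multipliers.*

*Proof.* Write $z=(t,u,T)\in\mathbb R\times\mathbb R^5\times\mathbb R^{5\times5}$, with the Frobenius norm on the last factor. Let

$$f_0=\tfrac12\|z\|^2-t,\qquad f_k=\tfrac12\|z\|^2+\tfrac12\langle u,te_k+Te_k\rangle,\quad k=1,\dots,5.$$

These are strongly convex because $|\langle u,te_k+Te_k\rangle|\le\|z\|^2/\sqrt2$. For the weight $(y_0,w)$, the stationarity equations are

$$t+\tfrac12\langle w,u\rangle=y_0,\qquad u+\tfrac12(tw+Tw)=0,\qquad T+\tfrac12uw^\top=0.$$

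Their solution is

$$z(y_0,w)=\frac{y_0}{4-2\|w\|^2}\,\big(4-\|w\|^2,\,-2w,\,ww^\top\big).$$

Let $F(z)=\langle Q,T\rangle$ with $Q$ symmetric. If $Q$ is copositive, the origin is a global solution. Otherwise, take $\bar w$ in the unit simplex with $\bar w^\top Q\bar w<0$. Putting $w=(1-y_0)\bar w$ and letting $y_0\downarrow0$ shows that the origin is not a local solution.

A description as in the statement would therefore make the cone of $5\times5$ copositive matrices a projection of a spectrahedron. By [5], it is not one. □

Approximate conditions of polynomial size do exist. Assume (S), let $X$ be closed and convex, and let $F\in C^1$ and $f\in C^2$ jointly in $(x,z)$. Suppose that every $v_y=F(\cdot,z(\cdot,y))$, $y\in Y$, has a $\Lambda$-Lipschitz gradient on $X$, with $\Lambda>0$. The usual derivative bounds which ensure this [19] are preserved by convex combinations, so they give a constant independent of $l$.

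For $\bar x\in X$ and $y\in Y$, define $z_y$, $\xi_y$ and $d_y$ by

$$\begin{aligned}&\textstyle\sum_ky_k\nabla_zf_k(\bar x,z_y)=0,\\ &\textstyle\nabla_zF(\bar x,z_y)+\sum_ky_k\nabla^2_{zz}f_k(\bar x,z_y)\xi_y=0,\\ &\textstyle d_y=\nabla_xF(\bar x,z_y)+\sum_ky_k\nabla^2_{xz}f_k(\bar x,z_y)\xi_y,\end{aligned}\tag{4.1}$$

and put $q_y(x):=F(\bar x,z_y)+\langle d_y,x-\bar x\rangle+\frac\Lambda2\|x-\bar x\|^2$.

**Theorem 4.5** (approximate optimality conditions of polynomial size)**.** *Under these assumptions, let $(\bar x,\bar z)$ be feasible for* (1.1)*, let $r\in(0,\infty]$, and let $U:=\{x\in X\mid\|x-\bar x\|\le r\}$. Consider the condition*

$$\min_{x\in U}q_y(x)\ge F(\bar x,\bar z)-\varepsilon\quad\text{for all }y\in Y_N.\tag{4.2}$$

(i) *If $(\bar x,\bar z)$ is optimal among the feasible pairs with $x\in U$, then* (4.2) *holds for every $N$, even with $\varepsilon=0$.*

(ii) *If* (4.2) *holds, then every feasible pair with $x\in U$ satisfies*

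$$F(x,z)\ge F(\bar x,\bar z)-\varepsilon-C_0/N-\Lambda\|x-\bar x\|^2.$$

(iii) *Let $\operatorname{val}>-\infty$ and $r=\infty$. From any feasible $(x^0,z^0)$, a feasible pair satisfying* (4.2) *is reached in at most $1+(F(x^0,z^0)-\operatorname{val})/\varepsilon$ rounds. Each round takes $O(l^N)$ solutions of* (4.1) *and projections onto $X$.*

*Proof.* Implicit differentiation gives $d_y=\nabla v_y(\bar x)$. Hence

$$q_y(x)-\Lambda\|x-\bar x\|^2\le v_y(x)\le q_y(x)\quad\text{for }x\in X.\tag{4.3}$$

The upper bound proves (i). For (ii), Theorem 3.1(iii) provides $y\in Y_N$ with $F(x,z)\ge v_y(x)-C_0/N$. Now apply the lower bound in (4.3).

For (iii), note that $q_y$ is minimized over $X$ at the projection $x^+$ of $\bar x-d_y/\Lambda$. If (4.2) fails for $y$, move to $(x^+,z(x^+,y))$. By (4.3), this decreases $F$ by more than $\varepsilon$. □

Part (ii) places no restriction on $z$ or on its weight. It therefore bounds the loss caused by the artificial local minimizers of [13], at which an improvement requires a jump to a distant weight.

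## 5 Case where the lower level is linear or quadratic

We now show that no algorithm improves the order of the exponents. The symbol $\mathbf 1$ denotes a vector of ones. For $u\in\mathbb R^d$, we write $\operatorname{av}(u)$ for the mean of its coordinates and $|u|$ for the vector of their moduli.

**Lemma 5.1** (a gap problem for linear equations)**.** *Under Gap-ETH there are $\lambda,\gamma>0$ and an integer $\kappa\ge1$ such that, for every fixed $N$, no algorithm solves the following task in time $O(2^{\lambda d})$. The input is an integer matrix $M$ with $d$ columns and at most $d$ rows, where $N$ divides $d$, $\|M\|^2\le\kappa$, and*

$$P:=\{u\in[-1,1]^d\mid Mu=\mathbf 1\}\ne\emptyset.$$

*One has to distinguish between*

- (Yes) *$M\sigma=\mathbf 1$ for some $\sigma\in\{\pm1\}^d$;*
- (No) *$\|M\sigma-\mathbf 1\|^2\ge\gamma d$ for all $\sigma\in\{\pm1\}^d$.*

*Proof.* By repeating literals and enlarging $\Delta$, we may assume that every clause has three literals. Encode true by $1$ and false by $-1$. For a clause with literal values $\ell_1,\ell_2,\ell_3$, introduce two new variables and the equation

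$$\ell_1+\ell_2+\ell_3+s+s'=1.$$

If the clause is satisfied, the equation has a solution with $s,s'\in\{\pm1\}$. Otherwise its residual has modulus at least $2$. Setting the old variables to $0$ and the new ones to $1/2$ gives a point of $P$.

The absolute row sums are at most $5$ and the absolute column sums at most $\Delta$, so $\|M\|^2\le5\Delta$. Add fewer than $N$ zero columns to make $N$ divide $d$. There are between $\nu/3$ and $\Delta\nu/3$ clauses, so $d\le(\Delta+2)\nu$ for $\nu\ge N$. We can therefore take $\kappa=5\Delta$, $\gamma=\gamma_0/(\Delta+2)$ and $\lambda=\lambda_0/(\Delta+2)$. □

The constructions below split the coordinates into blocks, a standard device in parameterized complexity (see, e.g., [8]). Write $d=Nb$ and divide the coordinates into $N$ blocks of size $b$. Let $\mathcal T$ be the set of vectors in $\{-1,0,1\}^d$ whose support is exactly one block. Then

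$$|\mathcal T|=N2^b,\qquad\|\tau\|=\sqrt b\quad(\tau\in\mathcal T).$$

The objectives will be indexed by $\mathcal T$. Each $\sigma\in\{\pm1\}^d$ is the sum of its $N$ restrictions to the blocks. Let $y^\sigma$ give weight $1/N$ to each of them, so that

$$\sum_{\tau}y^\sigma_\tau\,\tau=\sigma/N.\tag{5.1}$$

**Theorem 5.2** (sharpness of the exponents)**.** *Consider the following tasks with $n=0$, linear $F$ and rational data of encoding length $S$. Valid bounds $L,D,B$ are part of the input where they are used.*

(i) *The $f_k$ are linear and $K$ is a polytope given by inequalities. Find an $\varepsilon$-solution.*

(ii) *$f_k(z)=\frac12\|z-c_k\|^2$ and $K$ is such a polytope. Compute $\operatorname{val}$ to within $\varepsilon BL$.*

(iii) *$K=\mathbb R^m$, $\|\nabla F\|\le1$ and $f_k(z)=\frac12\langle A_kz,z\rangle+\langle c_k,z\rangle$, with $I\preceq A_k\preceq3I$ and $\|c_k\|\le1$. Compute $\operatorname{val}$ to within $\varepsilon$.*

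*Let $\alpha=2$ in* (i) *and* (ii)*, and $\alpha=1$ in* (iii)*. For fixed rational $\varepsilon$, each task can be solved in time $S^{O(\varepsilon^{-\alpha})}$. Under Gap-ETH there are $c,\varepsilon_0>0$ such that, for every fixed $\varepsilon<\varepsilon_0$, none of them can be solved in time $O(S^{c\varepsilon^{-\alpha}})$.*

*Proof.* The upper bounds follow from Corollary 3.2. Each weight requires two linear programs in (i), one convex quadratic program in (ii), and one linear system in (iii). In (iii) we have $\|z(y)\|\le1$, so one can take $L=4$ and $C_0=12$.

For the lower bounds, take an input of Lemma 5.1 and put $\theta:=\gamma/\kappa$. In case (No), let $u\in P$ and let $\sigma$ be a sign vector of $u$. Then

$$\gamma d\le\|M(\sigma-u)\|^2\le\kappa\sum_i(1-|u_i|)^2\le\kappa\sum_i(1-|u_i|).$$

Hence

$$\operatorname{av}(|u|)\le1-\theta\quad\text{for all }u\in P\text{ in case (No)}.\tag{5.2}$$

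For (i) and (ii) we use

$$K:=\{(u,v)\mid u\in P,\ -v\le u\le v\le\mathbf 1\},\qquad F(u,v):=-\operatorname{av}(v),\qquad N:=\lfloor(\theta/(9\varepsilon))^2\rfloor.$$

For small $\varepsilon$ we have $N\ge1$ and $3\varepsilon\le4\varepsilon\sqrt N<\theta/2$. Also $\operatorname{diam}K\le\sqrt{5d}$ and $\|\nabla F\|=d^{-1/2}$.

(i) Let $f_\tau(u,v):=\operatorname{av}(v)-\langle\tau,u\rangle/b$. Its gradient has norm at most $\sqrt{2N/d}$. We can thus supply rational bounds with $LD\le4\sqrt N$ and $BD\le3$.

In case (Yes), equation (5.1) gives

$$\langle y^\sigma,f(u,v)\rangle=\operatorname{av}(v)-\langle\sigma,u\rangle/d.$$

This is nonnegative on $K$ and vanishes at $(\sigma,\mathbf 1)\in K$. So $\operatorname{val}=-1$, and every $\varepsilon$-solution has $F<-1+\theta/2$.

In case (No), comparing $(u,v)$ with $(u,|u|)$ gives $\Gamma(u,v)\ge\operatorname{av}(v)-\operatorname{av}(|u|)$. By (5.2), every $\varepsilon$-solution has $F>-1+\theta/2$.

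(ii) Let $f_\tau(u,v):=\frac12\|u-2N\tau\|^2+\frac12\|v\|^2$. On $K$ its gradient has norm at most $\sqrt{2d}+2\sqrt{Nd}$. We can thus supply bounds with $BL\le4\sqrt N$.

In case (Yes), $\langle y^\sigma,f\rangle$ equals $\frac12\|u-2\sigma\|^2+\frac12\|v\|^2$ up to a constant. On $K$ this expression is at least $\|u-\sigma\|^2+d$, and it equals $d$ at $(\sigma,\mathbf 1)$. Hence $\operatorname{val}=-1$.

In case (No), every weakly efficient point has $v=|u|$, since otherwise replacing $v$ by $|u|$ improves all objectives. Hence $\operatorname{val}\ge-1+\theta$. The permitted error is less than $\theta/2$.

(iii) For $y\in Y$ define

$$w:=N\sum_\tau y_\tau\tau,\qquad\omega:=N\sum_\tau y_\tau|\tau|,$$

$$\Phi(y):=\|Mw-\mathbf 1\|^2+2\kappa\big(\|\omega\|^2-\|w\|^2+\|\omega-\mathbf 1\|^2\big).$$

Since $|w|\le\omega$, we have $\Phi\ge0$. In case (Yes), the weight $y^\sigma$ gives $w=\sigma$ and $\omega=\mathbf 1$, so $\Phi(y^\sigma)=0$.

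In case (No), let $\sigma$ be a sign vector of $w$. We have

$$|w_i-\sigma_i|\le(\omega_i-|w_i|)+|\omega_i-1|,\qquad(\omega_i-|w_i|)^2\le\omega_i^2-w_i^2.$$

Therefore

$$\gamma d\le\|M\sigma-\mathbf 1\|^2\le2\|Mw-\mathbf 1\|^2+2\kappa\|w-\sigma\|^2\le2\Phi(y).\tag{5.3}$$

We now realize a positive multiple of $\Phi$ as a coordinate of $z(y)$. Put $R:=\lceil6\kappa\sqrt{Nd}\rceil$ and

$$a(y):=\frac{(Mw-\mathbf 1,\ \omega,\ w,\ \omega-\mathbf 1)}R,\qquad a'(y):=\frac{(Mw-\mathbf 1,\ 2\kappa\omega,\ -2\kappa w,\ 2\kappa(\omega-\mathbf 1))}R.$$

Both maps are affine in $y$, and $\langle a(y),a'(y)\rangle=\Phi(y)/R^2$. At a vertex of $Y$ we have $\|w\|=\|\omega\|=\sqrt{Nd}$. So the vertex values $a_\tau,a'_\tau$ have norm at most $2\sqrt7\kappa\sqrt{Nd}/R\le1$. Define

$$f_\tau(u,t):=\|u\|^2+t^2+t\langle a_\tau,u\rangle+\langle a'_\tau,u\rangle,\qquad F(u,t):=t.$$

The Hessians lie between $I$ and $3I$. The minimizer for the weight $y$ solves

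$$2u+ta(y)+a'(y)=0,\qquad2t+\langle a(y),u\rangle=0.$$

Eliminating $u$ gives

$$F(z(y))=\frac{\Phi(y)}{R^2\,(4-\|a(y)\|^2)}.$$

In case (Yes), $\operatorname{val}=0$. In case (No), inequality (5.3) and $R\le7\kappa\sqrt{Nd}$ give $\operatorname{val}\ge\gamma/(392\kappa^2N)$. This exceeds $2\varepsilon$ for $N:=\lfloor\gamma/(800\kappa^2\varepsilon)\rfloor$.

In all three constructions, a solution of the task decides between (Yes) and (No). Moreover $N\ge c_1\varepsilon^{-\alpha}$ for some $c_1>0$ and all small $\varepsilon$. For fixed $\varepsilon$, the instance has length $S\le2^{d/N}d^{O(1)}$ and is built in time $2^{O(d/N)}d^{O(1)}$. An algorithm with running time $O(S^{c\varepsilon^{-\alpha}})$ would process it in time $2^{cd/c_1}d^{O(1)}$. For $c=\lambda c_1/2$ and sufficiently small $\varepsilon$, this contradicts Lemma 5.1. □

By (ii) and (iii), linear constraints at the lower level raise the exponent from order $1/\varepsilon$ to order $1/\varepsilon^2$. By (iii), further smoothness cannot lower it.

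**Remark 5.3** (two restrictions which cannot be dropped)**.** For suitable constants, the task of Lemma 5.1 is NP-hard. Hence the following variants are NP-hard for a fixed $\varepsilon>0$.

(a) *Many leader variables.* Take $l=1$, $X=P$, $K(x)=\{v\mid|x|\le v\le\mathbf 1\}$ and $f=-F=\operatorname{av}(v)$. Then $L_K=1$, $\Gamma=\operatorname{av}(v)-\operatorname{av}(|x|)$, and one can take $LD\le2$ and $BD\le2$. By (5.2), an $\varepsilon$-solution with $\varepsilon<\theta/4$ decides the task. So some restriction on the leader is needed in Theorem 4.1.

(b) *Efficiency in place of weak efficiency, without strong convexity.* Define $\operatorname{val}$ over the efficient set. Require that no feasible point be at least as good as the output in all objectives and better by more than $\varepsilon LD$ in one. Take $K$ and $F$ as in part (i), with the objectives $\pm u_i$ and $\lfloor\sqrt d\rfloor\operatorname{av}(v)$. One can take $L=1$, $D\le3\sqrt d$ and $BD\le3$. The requirement forces $\operatorname{av}(v)-\operatorname{av}(|u|)\le6\varepsilon$, while $(\sigma,\mathbf 1)$ is efficient in case (Yes). Any $\varepsilon<\theta/12$ then decides the task.

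## 6 Case where the lower-level variable lies in a Banach space

The power $2$ in the exponent comes from the Euclidean norm. We now determine its counterpart for an arbitrary infinite-dimensional reflexive real Banach space $Z$. Let $q\in[1,2]$ be the supremum of the types of $Z^*$, and let $p\in[2,\infty]$ be its conjugate exponent.

Take $n=0$. The set $K\subset Z$ is nonempty, closed and convex with diameter at most $D$. The $f_k$ are convex and $L$-Lipschitz on $Z$, and $F$ is convex and $B$-Lipschitz. A deterministic method knows $K$, $F$ and the constants. It may adaptively make two kinds of queries:

- for $y\in Y$ and $\eta\ge0$, it receives $\varphi(y)$ and some global solution of (3.2);
- for $z\in K$, it receives the values and subdifferentials of all $f_k$ at $z$.

The required minimizers exist by weak compactness. Let $Q_Z(l,\varepsilon)$ be the least number of queries with which a method finds an $\varepsilon$-solution of every such problem.

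**Theorem 6.1** (the type of the dual determines the number of scalar problems)**.** *Let $\varepsilon\le1/100$.*

(i) *If $p<\infty$, then for every finite $p'>p$ there is $C$ such that $Q_Z(l,\varepsilon)\le l^{\lceil C\varepsilon^{-p'}\rceil}$. If $Z^*$ has type $q$, one may take $p'=p$.*

(ii) *If $p<\infty$, $N=\lfloor(100\varepsilon)^{-p}\rfloor$ and $l\ge2N$, then*

$$Q_Z(l,\varepsilon)\ge\tfrac12\Big[\Big(\frac l{2N}\Big)^{N/6}-1\Big].$$

(iii) *If $p=\infty$ and $l\ge2$, then $Q_Z(l,\varepsilon)\ge\frac12\big[e^{\lfloor l/2\rfloor/8}-1\big]$.*

*The lower bounds hold already for linear $F$. In particular, $Q_Z(\cdot,\varepsilon)$ is polynomially bounded for every $\varepsilon$ if and only if $Z^*$ has a type greater than $1$.*

*Proof.* (i) Let $T$ be the constant of $Z^*$ for the type conjugate to $p'$. Let $z^*\in\Psi^0(y)$. The argument for Theorem 3.1(i), with (2.4) in place of (2.3), gives

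$$\mathbb E[\langle\hat y,f(z^*)\rangle-\varphi(\hat y)]\le2TLDN^{-1/p'}.$$

Take $N=\lceil(2T/\varepsilon)^{p'}\rceil$ and $\eta=\varepsilon LD$. The sets $\Psi^\eta(y)$, $y\in Y_N$, then cover $\Psi_{\rm wef}$, and $\Gamma\le\eta$ on each of them. The best answer to these $|Y_N|$ queries is an $\varepsilon$-solution.

(ii) and (iii). We use a resisting oracle in the sense of [24]. In (ii), put $b=\lfloor\log_2(l/N)\rfloor$ and $\delta=N^{-1/p}$. In (iii), put $N=\lfloor l/2\rfloor$, $b=1$ and $\delta=1$. In both cases $100\varepsilon\le\delta\le1$. Let $d=Nb$, and take $\mathcal T$ as in Section 5. Since $|\mathcal T|\le l$, we can index the objectives by $\mathcal T$, repeating some if necessary.

*The instances.* Let $E=\mathbb R^d\times\mathbb R$ carry the norm $(d^{-1}\sum_i|u_i|^p+|s|^p)^{1/p}$, or the maximum norm if $p=\infty$. Its dual is isometric to $\ell_q^{d+1}$. The Maurey–Pisier theorem provides $J:E^*\to Z^*$ with $\|a\|\le\|Ja\|\le2\|a\|$. The adjoint $\Pi:Z\to E$ has norm at most $2$. By the Hahn–Banach theorem and reflexivity, every $e\in E$ has a preimage of norm at most $\|e\|$.

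Put $W:=[-1,1]^d\times[0,1]$ and

$$K:=\{z\in Z\mid\|z\|\le2,\ \Pi z\in W\}.$$

Then $\Pi K=W$, and we may take $D=4$. Writing $\Pi z=(u,s)$, define for $\sigma\in\{\pm1\}^d\cup\{0\}$

$$h_\sigma(u):=\max\Big\{\frac34,\frac{\langle\sigma,u\rangle}d\Big\},\qquad f^\sigma_\tau(z):=\delta\Big[\max\{s,h_\sigma(u)\}-\frac{\langle\tau,u\rangle}b\Big],\qquad F(z):=-s.$$

By Hölder's inequality, each of $s$, $\langle\sigma,u\rangle/d$ and $\delta\langle\tau,u\rangle/b$ is a functional of norm at most $1$ on $E$. So the $f_\tau^\sigma$ are convex, and we may take $L=4$ and $B=2$.

*Location of the $\varepsilon$-solutions.* Let $\sigma\ne0$. By (5.1),

$$\langle y^\sigma,f^\sigma(z)\rangle=\delta\big[\max\{s,h_\sigma(u)\}-\langle\sigma,u\rangle/d\big].$$

This is nonnegative and vanishes when $\Pi z=(\sigma,1)$. Hence $\operatorname{val}=-1$.

An $\varepsilon$-solution therefore has $s\ge1-8\varepsilon$. Comparing it with a preimage of $(u,0)$ in $K$ gives $\delta(s-h_\sigma(u))\le\Gamma(z)\le16\varepsilon$. Thus $h_\sigma(u)\ge1-24\varepsilon/\delta>3/4$. Every $\varepsilon$-solution consequently lies in

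$$U_\sigma:=\{z\in K\mid\langle\sigma,u\rangle\ge3d/4\}.$$

*Many disjoint locations.* By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ sign vectors. Greedy selection gives a set $\Sigma\subset\{\pm1\}^d$ with $|\Sigma|\ge e^{d/8}$ whose elements pairwise differ in more than $d/4$ coordinates. For distinct $\sigma,\sigma'\in\Sigma$ and $u\in[-1,1]^d$ we have $\langle\sigma+\sigma',u\rangle<3d/2$. So the sets $U_\sigma$, $\sigma\in\Sigma$, are pairwise disjoint.

*The queries.* Run a method with at most $Q$ queries on the instance $f^0$. For a query of the first kind, mark the returned point and one minimizer of $\langle y,f^0\rangle$ over $K$. For a query of the second kind, mark the queried point. Mark the output as well. If $2Q+1<|\Sigma|$, then some $U_\sigma$ with $\sigma\in\Sigma$ contains no marked point.

We have $f^\sigma\ge f^0$ everywhere, with equality near each marked point. Hence all answers of the second kind are valid for $f^\sigma$. For a query of the first kind, the marked minimizer shows that $\varphi(y)$ is the same for both instances. The set $\Psi^\eta(y)$ for $f^\sigma$ is then contained in the one for $f^0$, and it contains the returned point. So that answer is valid too.

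The method can therefore produce the same output on $f^\sigma$. This output lies outside $U_\sigma$ and is not an $\varepsilon$-solution. We conclude that $2Q_Z(l,\varepsilon)+1\ge e^{d/8}$, which proves (iii). For (ii), use $2^b\ge l/(2N)\ge1$ and $8\ln2<6$. □

For example, let $Z=L^s[0,1]$ with $1<s<\infty$. The dual has type $q$, and $p=\max\{2,s\}$. For small $\varepsilon$ and all sufficiently large $l$, the theorem gives

$$Q_Z(l,\varepsilon)=l^{\,\Theta(\varepsilon^{-\max\{2,s\}})}.$$

In these spaces, no deterministic adaptive choice of weights improves the order of the exponent achieved by the fixed list $Y_N$.
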